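\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb{R}}
\newcommand\DD{\mathcal{D}}
\newcommand\HH{\mathcal{H}^{d-1}}
\newcommand\MM{\mathcal{M}}
\newcommand\NN{\mathcal{N}}
\newcommand\ZZ{\mathcal{Z}}
\renewcommand\d{\mathop{}\!\mathrm{d}}
\newcommand\wstar{\stackrel\star\rightharpoonup}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator\sign{sign}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\dist{dist}

\title{Second-order conditions for non-uniformly convex integrands:\\ the optimal growth norm and the critical order of the Hessian}
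\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For non-uniformly convex integrands, D.~and G.~Wachsmuth characterized quadratic growth in $L^1$ by a second-order condition on the space of measures. We determine how far the norm and the assumption on the Hessian can be improved. For their integrands with compact domain, and under their assumptions on the switching function, we identify the strongest norm in which quadratic growth can hold. For piecewise affine integrands it is a weighted Lorentz norm. If the switching function is regular up to the boundary, the second-order condition is equivalent to growth in this norm whenever the Hessian is bounded on $H^{-s}$ for some $s>1/2$. This fails for $s=1/2$: we construct a boundary control problem for the Laplace equation in which a stationary bang-bang control has a coercive second variation and is not locally optimal. For box constraints, smooth compact switching surfaces and a class of singular kernels of this critical order, we close the gap by one additional pointwise condition of quasiconvexity type.
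\end{abstract}

\noindent\textbf{MSC (2020).} 49K30, 49K20, 49J52, 46E30

\section{Introduction}

This article is concerned with the problem
\begin{equation}\label{eq:P}
\text{Minimize}\quad \Phi(u):=F(u)+G(u),\qquad G(u):=\int_\Omega g(u)\d\lambda .
\end{equation}
The set $\Omega\subset\R^d$, $d\ge2$, is open and bounded, $\lambda$ denotes the Lebesgue measure, and $F$ is smooth. The integrand $g$ is convex with compact domain, but not uniformly convex. The basic example is the indicator function of $[-1,1]$.

Let $\bar u$ be stationary and let $w:=-F'(\bar u)$ be the switching function. D.~and G.~Wachsmuth \cite{WW22} impose structural assumptions on $g$ and $w$, and they require $F''(\bar u)$ to be weak-$\star$ continuous on the space of measures $\MM(\Omega)$. They prove that quadratic growth in $L^1(\lambda)$ is equivalent to
\begin{equation}\label{eq:intro}
F''(\bar u)\mu^2+G''(\bar u,w;\mu)>0\qquad\forall\mu\ne0,
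\end{equation}
where the second subderivative $G''$ contains an integral over the switching surface $\ZZ$. In \cite[Section~6]{WW22} they expect that a space adapted to $G$ gives a better growth estimate. We ask how strong the norm can be made, and how singular $F''(\bar u)$ may become before \eqref{eq:intro} ceases to be sufficient. Keeping their assumptions on $g$ and $w$, we obtain the following answers.

\emph{The norm.} There is a space $X\subset\MM(\Omega)$ such that \eqref{eq:intro} implies quadratic growth in $X$, and every seminorm with quadratic growth is dominated by the norm of $X$. For box constraints, the estimate reads
\[
\Phi(u)-\Phi(\bar u)\ge c\,\bigg(\int_0^\infty\Big(\int_{\{|u-\bar u|>r\}}|w|\d\lambda\Big)^{1/2}\d r\bigg)^2 .
\]
If $w$ is regular up to the boundary and $\ZZ\neq\emptyset$, growth holds in $H^{-s}$ exactly for $s>1/2$, and in $W^{-1,p}$ exactly for $p\le 2d/(d-1)$.

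\emph{The Hessian.} Weak-$\star$ continuity of $F''(\bar u)$ is only needed on $X$. For $w$ regular up to the boundary, this admits all Hessians that are bounded on $H^{-s}$ for some $s>1/2$, and hence semilinear elliptic problems in every dimension. The exponent $1/2$ cannot be reached. We give a family of boundary control problems whose Hessians are bounded on $H^{-1/2}$ and on $X$. The left-hand side of \eqref{eq:intro} is the same coercive functional for the whole family, but $\bar u$ is a local minimizer only for some of its members.

\emph{The missing condition.} In this example, the cost is lowered by changing the control in a small disc around a point of $\ZZ$. Such variations are invisible in \eqref{eq:intro}. For box constraints, smooth $w$ with compact $\ZZ$, and kernels of size $|x-y|^{1-d}$ whose leading part vanishes tangentially to the level sets of $w$ near $\ZZ$, they lead to a cell problem at each point of $\ZZ$. Quadratic growth in $X$ then holds if and only if the second variation and the values of all cell problems are positive.

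We briefly review related work. Sufficient conditions for bang-bang controls of elliptic equations go back to \cite{Cas12}, with growth measured in the $L^2$-norm of the states; see \cite{FJ26} for a recent quantitative version. Growth in $L^1(\lambda)$ was obtained in \cite{CWW17}, and the no-gap theory in $\MM(\Omega)$ originates in \cite{CW18}. Our proof of Theorem~\ref{thm:nogap} is the compactness argument of \cite{CW18,WW22}, carried out in $X$.

A second line of work derives $L^1$-growth from the quantitative bathtub principle and from shape Hessians that are coercive in $L^2(\ZZ)$, see \cite{MR20,CMP23}. It treats specific elliptic problems in any dimension. Traces on $\ZZ$ and dual Sobolev norms are used in \cite{WW25} to differentiate the signum function, and estimates by slicing across an interface are familiar from rearrangement inequalities \cite{FL21}. Stable shapes that are not $L^1$-local minimizers occur in \cite{BCT22}. There, a first-order condition on the potential is violated, whereas the first-order condition holds in our example.

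The cell condition is modelled on Morrey's quasiconvexity \cite{Mor52}. Its role resembles that of quasiconvexity at the boundary in \cite{BM84} and in the sufficiency theorem of \cite{GM09}. We are not aware of an earlier identification of the optimal norm, or of this cell condition, for problems of type \eqref{eq:P}.

Section~\ref{sec:space} introduces and identifies $X$, and Section~\ref{sec:nogap} contains the second-order conditions in this space. Hessians of critical order are analyzed in Section~\ref{sec:crit}. Section~\ref{sec:app} presents the semilinear problem and the counterexample. The main results are Theorems~\ref{thm:nogap}, \ref{thm:crit} and~\ref{thm:example}.

\section{The optimal space for quadratic growth}\label{sec:space}

We write $\lesssim$ and $\asymp$ for one-sided and two-sided estimates up to constants. The following hypotheses are in force throughout.

\begin{assumption}[standing assumptions]\label{asm:standing}\leavevmode
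\begin{enumerate}
\item The function $g\colon\R\to(-\infty,\infty]$ is convex and lower semicontinuous, and $\dom g$ is compact. Its conjugate is
\[
j:=g^\star=j_0+\sum_{i=1}^m a_i|\cdot-b_i|
\]
with $m\ge1$, $a_i>0$ and distinct $b_i$. Here $j_0\in C^1(\R)$ has a locally Lipschitz derivative, the limits $j_0''(s;r):=\lim_{t\searrow0}2t^{-2}(j_0(s+tr)-j_0(s)-tj_0'(s)r)$ exist, and the quotients $j_0''(s;\pm1)/j_0''(s;\mp1)$ are bounded on bounded sets of $s$ where both values are nonzero.
\item The function $w\in C^1(\Omega)\cap C_0(\Omega)$ satisfies $\nabla w\ne0$ on $\ZZ:=\{x\in\Omega\mid\rho(x)=0\}$, where $\rho:=\min_i|w-b_i|$. Moreover, $\lambda(\{\rho\le\varepsilon\})\lesssim\varepsilon$ for $\varepsilon>0$.
\item We have $\bar u=j'(w)$ a.e., that is, $w\in\partial G(\bar u)$.
\end{enumerate}
\end{assumption}

Apart from the compactness of $\dom g$, these are the hypotheses on $G$ and $w$ in \cite[Theorem~4.13]{WW22}. We set
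\[
D(h):=G(\bar u+h)-G(\bar u)-\int_\Omega wh\d\lambda\ge0,\qquad \DD:=\dom D .
\]
The set $\DD$ is convex and bounded in $L^\infty(\lambda)$. Since $g$ is continuous on its domain, $D(h)\to0$ as $\norm h_{L^1}\to0$ in $\DD$. With $D:=\infty$ on $\MM(\Omega)\setminus\DD$, the second subderivative of $G$ at $\bar u$ for $w$ is
\[
G''(\mu):=\inf\Big\{\liminf_{n\to\infty}2t_n^{-2}D(t_n\mu_n)\Bigm| t_n\searrow0,\ \mu_n\wstar\mu\text{ in }\MM(\Omega)\Big\}.
\]
Put $a:=a_i$ on $\{w=b_i\}$. By \cite[Theorem~4.13]{WW22}, we have
\begin{equation}\label{eq:Gpp}
G''(\mu)=\int_\ZZ\frac{|\nabla w|}{2a}v_2^2\d\HH+2\int_\Omega\big(\tfrac12j_0''(w;\cdot)\big)^\star(v_1)\d\lambda
\end{equation}
if $\mu=v_1\lambda+v_2\HH|_\ZZ$ with integrable densities, and $G''(\mu)=\infty$ otherwise.

\subsection{Definition and maximality}

Let $\beta(x,r):=j(w(x)+r)-j(w(x))-\bar u(x)r\ge0$. For $z\in L^1(\lambda)$ we have
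\[
D^\star(z):=\max_{h\in\DD}\Big(\int_\Omega zh\d\lambda-D(h)\Big)=\int_\Omega\beta(\cdot,z)\d\lambda,
\]
and the maximum is attained at $h=j'_+(w+z)-\bar u$. The functions $j$ and $j_0$ are convex and globally Lipschitz. Treating the terms of $j$ separately, we find
\begin{equation}\label{eq:beta}
(|r|-\rho)_+\lesssim\beta(\cdot,r)+\beta(\cdot,-r)\lesssim r^2+(|r|-\rho)_+\qquad\text{a.e.}
\end{equation}
The term $r^2$ can be omitted if $j_0$ is affine.

\begin{definition}\label{def:X}
For $z\in L^1(\lambda)$ and $\mu\in\MM(\Omega)$ let
\[
\norm z_Y:=\sup_{t\ne0}\frac{\sqrt{2D^\star(tz)}}{|t|},\qquad
\norm\mu_X:=\sup\Big\{\int_\Omega z\d\mu\Bigm| z\in C_0(\Omega),\ \norm z_Y\le1\Big\}.
\]
We denote by $Y$ the completion of $(C_0(\Omega),\norm\cdot_Y)$ and set $X:=\{\mu\in\MM(\Omega)\mid\norm\mu_X<\infty\}$.
\end{definition}

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item $\norm z_Y$ is the least $c\in[0,\infty]$ with $|\int zh\d\lambda|\le c\sqrt{2D(h)}$ for all $h\in\DD$.
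\item We have $\norm z_Y\lesssim\norm z_{L^\infty}$, and $\norm{\psi z}_Y\le\norm z_Y$ for measurable $0\le\psi\le1$.
\item Each $\mu\in X$ has a density $v\in L^2_{\mathrm{loc}}$ on $\Omega\setminus\ZZ$. It satisfies $\int zv\d\lambda\le\norm z_Y\norm\mu_X$ for all $z\in L^\infty(\lambda)$ with compact support in $\Omega\setminus\ZZ$.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality $\norm z_Y\le c$ says that $t\int zh\d\lambda-D(h)\le c^2t^2/2$ for all $t\in\R$ and $h\in\DD$. Optimizing in $t$ gives (i). The first part of (ii) follows from \eqref{eq:beta} and $\int(r-\rho)_+\d\lambda\lesssim r^2$. The second part holds since $\beta(x,\cdot)$ is convex and minimal at $0$.

Since $(|r|-\rho)_+\le r^2/(4\rho)$, we have $\norm z_Y\le C_A\norm z_{L^2}$ if $z$ vanishes outside a compact set $A\subset\Omega\setminus\ZZ$. This gives the density in (iii), and the inequality follows by mollifying $z$.
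\end{proof}

By (i) and \eqref{eq:beta}, $\norm\cdot_Y$ is a norm. By (ii), $Y$ is separable, $X=Y^\star$ and $\norm\mu_{\MM(\Omega)}\lesssim\norm\mu_X$. A sequence converges weak-$\star$ in $X$ if and only if it is bounded in $X$ and converges weak-$\star$ in $\MM(\Omega)$. Finally, (i) yields
\begin{equation}\label{eq:ascent}
\norm h_X^2\le2D(h)\quad\forall h\in\DD,\qquad\text{and hence}\qquad\norm\mu_X^2\le G''(\mu)\quad\forall\mu\in\MM(\Omega).
\end{equation}
No stronger seminorm has this property, even locally.

\begin{lemma}[maximality]\label{lem:max}
We have $L^\infty(\lambda)\subset X$. Let $N$ be a seminorm on $L^\infty(\lambda)$ with $N(h)^2\lesssim D(h)$ for all $h\in\DD$ of sufficiently small $L^1$-norm. Then $N\lesssim\norm\cdot_X$ on $L^\infty(\lambda)$.
\end{lemma}
\begin{proof}
Fix $\tau\in(0,1]$ such that the hypothesis applies to all of $\tau\DD$. Since $D(\tau h)\le\tau D(h)$, there is $c$ with $N(h)\le c\sqrt{2D(h)}$ on $\DD$.

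Let $2\delta>0$ be the length of $\dom g$, and let $\sigma(x)\in\{\pm1\}$ point from $\bar u(x)$ to a farthest endpoint of $\dom g$. By convexity, $D(\sigma f)\lesssim\norm f_{L^1}$ whenever $0\le f\le\delta$. Writing $f=\sigma(\sigma f)_+-\sigma(\sigma f)_-$ and rescaling, we get
\begin{equation}\label{eq:interp}
N(f)^2\lesssim\norm f_{L^\infty}\norm f_{L^1}\qquad\forall f\in L^\infty(\lambda).
\end{equation}
The same decomposition and \eqref{eq:ascent} show $L^\infty(\lambda)\subset X$.

Given $f\in L^\infty(\lambda)$, the Hahn--Banach theorem provides a linear functional $\ell$ with $|\ell|\le N$ and $\ell(f)=N(f)$. By \eqref{eq:interp}, $\ell$ is bounded on $L^\infty(\lambda)$ and $A\mapsto\ell(\chi_A)$ is an absolutely continuous measure. Thus $\ell$ is represented by some $z\in L^1(\lambda)$, and $\norm z_Y\le c$ by Lemma~\ref{lem:basic}(i). Exhaust $\Omega\setminus\ZZ$ by compact sets $A_n$ and put $z_n:=z\chi_{A_n\cap\{|z|\le n\}}$. Lemma~\ref{lem:basic}(ii) and (iii) give $N(f)=\lim\int z_nf\d\lambda\le c\norm f_X$.
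\end{proof}

\subsection{Identification by Lorentz norms}

For a measure $\mathfrak m$ we use
\[
\norm f_{L^{2,\infty}(\mathfrak m)}:=\sup_{r>0}r\,\mathfrak m(\{|f|>r\})^{1/2},\qquad
\norm f_{L^{2,1}(\mathfrak m)}:=\int_0^\infty\mathfrak m(\{|f|>r\})^{1/2}\d r .
\]
For finite non-atomic $\mathfrak m$, these spaces are associate to each other up to equivalent norms \cite[Chapter~4]{BS88}. Their appearance reflects the classical fact that $L^{2,1}$ carries the largest norm that is bounded by $\mathfrak m(A)^{1/2}$ on characteristic functions $\chi_A$.

\begin{theorem}[explicit form]\label{thm:explicit}\leavevmode
\begin{enumerate}
\item Let $j''$ be the distributional second derivative of $j$, and let $\d\mathfrak m:=|s-w(x)|\d\lambda(x)\d j''(s)$ on $\Omega\times\R$. Then
\[
\norm z_Y\asymp\Big\lVert\frac{z(x)}{s-w(x)}\Big\rVert_{L^{2,\infty}(\mathfrak m)}\qquad\forall z\in L^1(\lambda).
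\]
\item Let $j_0$ be affine, that is, let $g$ be piecewise affine on its domain. Then $X$ consists of the measures $\mu=v_1\lambda+v_2\HH|_\ZZ$ for which the right-hand side below is finite, and
\[
\norm\mu_X\asymp\norm{v_1}_{L^{2,1}(\rho\lambda)}+\Big(\int_\ZZ|\nabla w|v_2^2\d\HH\Big)^{1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For any measure $\mathfrak m$, the identity $\int(t|f|-1)_+\d\mathfrak m=t\int_{1/t}^\infty\mathfrak m(\{|f|>r\})\d r$ gives
\[
\tfrac14\norm f_{L^{2,\infty}(\mathfrak m)}^2\le\sup_{t>0}t^{-2}\int(t|f|-1)_+\d\mathfrak m\le\norm f_{L^{2,\infty}(\mathfrak m)}^2 .
\]
Assertion (i) follows from this and $\beta(x,r)+\beta(x,-r)=\int(|r|-|s-w(x)|)_+\d j''(s)$, because $w(x)$ is not an atom of $j''$ for a.e.\ $x$.

Let $j_0$ be affine. Then \eqref{eq:beta} gives $\norm z_Y\asymp\norm{z/\rho}_{L^{2,\infty}(\rho\lambda)}$ in the same way. Moreover, \cite[Lemma~3.5]{WW22}, applied to $w-b_i$ and $\pm z$, states that
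\begin{equation}\label{eq:Jpp}
\lim_{t\to0}2t^{-2}D^\star(tz)=\int_\ZZ\frac{2az^2}{|\nabla w|}\d\HH=:[z]^2\qquad\forall z\in C_c(\Omega).
\end{equation}
In particular, $[z]\le\norm z_Y$. By duality, the measures described in (ii) belong to $X$ and satisfy the upper estimate.

Conversely, let $\mu\in X$. Lemma~\ref{lem:basic}(iii) and Lorentz duality show that its density on $\Omega\setminus\ZZ$ satisfies $\norm{v_1}_{L^{2,1}(\rho\lambda)}\lesssim\norm\mu_X$. For $z\in C_c(\Omega)$ put $z_\delta:=z\,(1-\rho/\delta)_+$. We have $D^\star(tz_\delta)\le D^\star(tz)$ for all $t$. For $|t|\ge t_0>0$ we also have
\[
D^\star(tz_\delta)\lesssim|t|\norm{z_\delta}_{L^1}\lesssim t^2\delta\norm z_{L^\infty}/t_0 .
\]
Letting first $\delta\to0$ and then $t_0\to0$, we obtain $\limsup_{\delta\to0}\norm{z_\delta}_Y\le[z]$ from \eqref{eq:Jpp}. Therefore $|\int_\ZZ z\d\mu|\le\norm\mu_X[z]$. The Riesz representation theorem yields $v_2$ together with its estimate.
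\end{proof}

\subsection{Comparison with Sobolev norms}

We write $H^{-s}(\Omega)$ for the dual of the closure of $C_c^\infty(\Omega)$ in $H^s(\R^d)$, and $W^{-1,p}(\Omega):=W_0^{1,p'}(\Omega)^\star$ for $1<p<\infty$. We call $w$ \emph{regular up to the boundary} if it has a $C^1$-extension with non-vanishing gradient to a neighborhood of $\{x\in\bar\Omega\mid\rho(x)=0\}$. This is automatic if all $b_i$ are nonzero.

\begin{theorem}[sharp embeddings]\label{thm:sobolev}
Let $w$ be regular up to the boundary.
\begin{enumerate}
\item The space $X$ embeds continuously into $W^{-1,p}(\Omega)$ for $p\le2d/(d-1)$ and into $H^{-s}(\Omega)$ for $s>1/2$. For $s>1/2$, weak-$\star$ convergent sequences in $X$ converge strongly in $H^{-s}(\Omega)$.
\item Let $\ZZ\ne\emptyset$. On $L^\infty(\lambda)$, no multiple of $\norm\cdot_X$ dominates the norm of $H^{-1/2}(\Omega)$, of $W^{-1,p}(\Omega)$ with $p>2d/(d-1)$, or of $L^p(\lambda)$ with $p>1$.
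\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $z$ be a Schwartz function on $\R^d$. Cover $\{x\in\bar\Omega\mid\rho(x)=0\}$ by finitely many open boxes in which, after a rotation, $\partial_dw\ge c>0$ and $\rho=|w-b_i|$. On each vertical segment of a box,
\[
\int(|tz|-\rho)_+\d x_d\le\frac{t^2}c\sup_{x_d}z^2\le\frac{2t^2}c\int_\R|z||\partial_dz|\d x_d .
\]
Outside the boxes, $\rho$ is bounded away from zero. Hence \eqref{eq:beta} gives
\begin{equation}\label{eq:mult}
\norm z_Y^2\lesssim\int_{\R^d}\big(z^2+|z||\nabla z|\big)\d\lambda .
\end{equation}
For $q=2d/(d+1)$, the H\"older conjugate and the Sobolev conjugate both equal $2d/(d-1)$. Thus $\norm z_Y\lesssim\norm{\nabla z}_{L^q}$ on $C_c^\infty(\Omega)$, and the first embedding follows by duality.

Applying \eqref{eq:mult} to the Littlewood--Paley pieces $z_n$ of $z$, we get
\[
\norm z_Y\lesssim\sum_{n\ge0}2^{n/2}\norm{z_n}_{L^2}\lesssim\norm z_{H^{s'}}\qquad\text{for }1/2<s'<s .
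\]
By Rellich's theorem, the $H^s$-closure of $C_c^\infty(\Omega)$ is mapped compactly into $Y$. Passing to the adjoint proves the remaining claims.

(ii) Let $x_0\in\ZZ$ with $w(x_0)=b_i$, and put $u_-:=j'_-(b_i)$. On $\{w>b_i\}$ we have $\bar u\ge u_-+2a_i$. There, the integrand of $D$ at the control value $u_-$ equals $j(w)-j(b_i)-u_-(w-b_i)\lesssim w-b_i$. Convexity and \eqref{eq:ascent}, applied to $h=-2a_if$, give
\[
\norm f_X^2\lesssim\int_A(w-b_i)\d\lambda\qquad\text{if }0\le f\le\chi_A,\ A\subset\{w>b_i\}.
\]
For $A=B_r(x_0)\cap\{w>b_i\}$ we obtain $\norm{\chi_A}_X\lesssim r^{(d+1)/2}$. Testing with a cutoff function at scale $r$ shows $\norm{\chi_A}_{W^{-1,p}}\gtrsim r^{1+d/p}$. This excludes $p>2d/(d-1)$.

Next, let $\psi\in C_c(\Omega;[0,1])$ with $\psi(x_0)=1$. The functions $t^{-1}\psi\chi_{\{b_i<w<b_i+t\}}$ are bounded in $X$. As $t\searrow0$, they converge weak-$\star$ to $\mu=\psi|\nabla w|^{-1}\HH|_{\{w=b_i\}}$. This measure is singular, and it is not in $H^{-1/2}(\Omega)$ because $\iint|x-y|^{1-d}\d\mu\d\mu=\infty$. By reflexivity, the functions are unbounded in $L^p(\lambda)$, $p>1$, and in $H^{-1/2}(\Omega)$.
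\end{proof}

\section{No-gap second-order conditions in the optimal space}\label{sec:nogap}

From now on, $F\colon\dom G\to\R$ is assumed to have an expansion
\begin{equation}\label{eq:taylor}
F(\bar u+h)=F(\bar u)-\int_\Omega wh\d\lambda+\tfrac12Q(h)+o(D(h))\qquad\text{as }\norm h_{L^1}\to0,\ h\in\DD,
\end{equation}
with a quadratic form $Q$ in the role of $F''(\bar u)$. Equivalently,
\[
\Phi(\bar u+h)-\Phi(\bar u)=D(h)+\tfrac12Q(h)+o(D(h)).
\]
Given $E\colon\DD\to[0,\infty)$, we say that \emph{$\Phi$ grows like $E$} if there are $c,\varepsilon>0$ with
\[
\Phi(\bar u+h)\ge\Phi(\bar u)+cE(h)\qquad\forall h\in\DD,\ \norm h_{L^1}\le\varepsilon .
\]
Local optimality also refers to $L^1(\lambda)$.

\begin{theorem}[no-gap conditions with optimal growth]\label{thm:nogap}
Suppose that \eqref{eq:taylor} holds, where $Q$ is a bounded and sequentially weak-$\star$ continuous quadratic form on $X$. Then the following are equivalent.
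\begin{enumerate}
\item $Q(\mu)+G''(\mu)>0$ for all $\mu\in X\setminus\{0\}$.
\item $\Phi$ grows like $D$.
\item $\Phi$ grows like $\norm\cdot_X^2$.
\item $\Phi$ grows like $\norm\cdot_{L^1}^2$.
\end{enumerate}
If $\bar u$ is a local minimizer, then $Q+G''\ge0$ on $X$. If $\Phi$ grows like $N^2$ for a seminorm $N$ on $L^\infty(\lambda)$, then $N\lesssim\norm\cdot_X$.
\end{theorem}
\begin{proof}
Assume that (ii) fails. Then there are $h_n\in\DD\setminus\{0\}$ with $\norm{h_n}_{L^1}\to0$ and $\Phi(\bar u+h_n)-\Phi(\bar u)\le D(h_n)/n$. Put $t_n:=\sqrt{2D(h_n)}\to0$. By \eqref{eq:ascent}, a subsequence of $h_n/t_n$ has a weak-$\star$ limit $\mu$ in $X$. We obtain $G''(\mu)\le1$ and $1+Q(\mu)\le0$. Hence $\mu\ne0$, and (i) fails. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) follow from $\norm h_{L^1}^2\lesssim\norm h_X^2\le2D(h)$.

Assume that the inequality in (iv) holds with some $c\ge0$. Let $t_n\searrow0$ and $\mu_n\wstar\mu$ in $\MM(\Omega)$ with $2t_n^{-2}D(t_n\mu_n)\to M<\infty$. By \eqref{eq:ascent}, the convergence is weak-$\star$ in $X$. Thus $M+Q(\mu)\ge2c\norm\mu_{\MM(\Omega)}^2$. Taking the infimum over $M$ proves (iv)$\Rightarrow$(i) and the necessary condition.

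Finally, $\Phi(\bar u+h)-\Phi(\bar u)\lesssim D(h)$ for small $h$, since $Q$ is bounded on $X$. The last assertion follows from Lemma~\ref{lem:max}.
\end{proof}

The hypotheses on $F$ in \cite[Theorem~4.14]{WW22} imply those of Theorem~\ref{thm:nogap}. By Theorem~\ref{thm:sobolev}, considerably more singular Hessians are covered as well.

\begin{corollary}\label{cor:Hs}
Let $w$ be regular up to the boundary, and let \eqref{eq:taylor} hold with a quadratic form $Q$ that is bounded on $H^{-s_0}(\Omega)$ for some $s_0>1/2$. Then Theorem~\ref{thm:nogap} applies. If its condition (i) holds and $\ZZ\ne\emptyset$, then $\Phi$ grows quadratically in $H^{-s}(\Omega)$ exactly for $s>1/2$, in $W^{-1,p}(\Omega)$ exactly for $p\le2d/(d-1)$, and in $L^p(\lambda)$ exactly for $p=1$.
\end{corollary}

\section{Hessians of critical order}\label{sec:crit}

In this section, $g$ is the indicator function of $[-1,1]$. Then $\bar u=\sign w$, $\DD=\{h\mid|\bar u+h|\le1\}$ and $D(h)=\int|w||h|\d\lambda$ on $\DD$. We consider integral operators of order $-1$.

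\begin{assumption}\label{asm:crit}
The function $w$ is smooth in $\Omega$, and $\ZZ$ is compact and non-empty. The expansion \eqref{eq:taylor} holds with
\[
Q(h)=\iint k(x,y)h(x)h(y)\d x\d y .
\]
The kernel $k$ is symmetric, continuous off the diagonal, and zero outside $S\times S$ for a compact set $S\subset\Omega$. It satisfies $|k(x,y)-K(x,x-y)|\lesssim|x-y|^{2-d}$, where $K\in C^1(\Omega\times(\R^d\setminus\{0\}))$ is even and homogeneous of degree $1-d$ in its second argument. For $x$ in a neighborhood of $\ZZ$,
\begin{equation}\label{eq:tangential}
K(x,\theta)=0\qquad\text{whenever }\theta\cdot\nabla w(x)=0 .
\end{equation}
\end{assumption}

Without \eqref{eq:tangential} on $\ZZ$, the kernel would not be integrable over $\ZZ\times\ZZ$. On $\ZZ$ we write $\gamma:=|\nabla w|$ and $\nu:=\nabla w/\gamma$. By \eqref{eq:Gpp}, $G''(\mu)$ is finite exactly for $\mu=v\HH|_\ZZ$ with $v\in L^2(\ZZ)$, and then $G''(\mu)=\frac12\int_\ZZ\gamma v^2\d\HH$.

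Let $\pi$ be the nearest point projection onto $\ZZ$. We fix a small $\eta>0$ and a neighborhood $\NN\Subset\Omega$ of $\ZZ$ such that $(\pi,w)$ maps $\bar\NN$ diffeomorphically onto $\ZZ\times[-\eta,\eta]$, \eqref{eq:tangential} holds on $\bar\NN$, and $|w|\ge\eta$ on $S\setminus\NN$. For $x\in\NN$, the mean value theorem on the unit sphere and a Taylor expansion of $w$ give
\begin{equation}\label{eq:kbound}
|K(x,\theta)|\lesssim\frac{|\theta\cdot\nabla w(x)|}{|\theta|^d},\qquad
|k(x,y)|\lesssim\frac{|w(x)-w(y)|}{|x-y|^d}+|x-y|^{2-d}.
\end{equation}

\begin{definition}[second variation and cell constant]\label{def:cell}
For $p\in\ZZ$ and $v\in L^2(\ZZ)$ let
\begin{gather*}
\zeta(p):=\int_{\{\theta\cdot\nu(p)=1\}}K(p,\theta)\d\HH(\theta),\\
q(v):=\int_\ZZ\Big(\frac\gamma2+\zeta\Big)v^2\d\HH+\int_\ZZ\int_\ZZ k(x,y)v(x)v(y)\d\HH\d\HH .
\end{gather*}
Let $\DD_p$ be the set of compactly supported measurable $f\colon\R^d\to\R$ with $|\sign(\theta\cdot\nu(p))+f(\theta)|\le1$ a.e. We put
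\begin{gather*}
D_p(f):=\int|\theta\cdot\nu(p)||f(\theta)|\d\theta,\qquad
Q_p(f):=\iint K(p,\theta-\tilde\theta)f(\theta)f(\tilde\theta)\d\theta\d\tilde\theta,\\
\Lambda(p):=\gamma(p)+\inf_{f\in\DD_p\setminus\{0\}}\frac{Q_p(f)}{2D_p(f)} .
\end{gather*}
\end{definition}

By \eqref{eq:kbound}, $\zeta$ is bounded and $q$ is a bounded quadratic form on $L^2(\ZZ)$. Under $f\mapsto f(\cdot/r)$, both $D_p$ and $Q_p$ scale like $r^{d+1}$. This is the reason why the order $-1$ is critical.

\subsection{A Schur estimate and the flat problem}

\begin{lemma}\label{lem:schur}
Let $\varpi\ge0$ be a weight and $\hat k\ge0$ a symmetric kernel with $\int_{\{\varpi\le s\}}\hat k(x,y)\d y\le Ms$ for all $x$ and all $s\ge0$. Then
\[
\iint\hat k(x,y)|h(x)||h(y)|\d x\d y\le2M\norm h_{L^{2,1}(\varpi\lambda)}^2 .
\]
If $|h|\le2$, the right-hand side is at most $4M\int\varpi|h|\d\lambda$. The hypothesis holds for $\hat k=|k|$ and $\varpi=|w|$.
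\end{lemma}
\begin{proof}
Split a product set $A\times A'$ according to whether $\varpi(y)\le\tau\varpi(x)$ or not. This gives
\[
\int_A\int_{A'}\hat k\le M\tau\int_A\varpi+M\tau^{-1}\int_{A'}\varpi\qquad\forall\tau>0 .
\]
We optimize in $\tau$ and integrate over the level sets of $|h|$ in both variables to get the first claim. The second is the Cauchy--Schwarz inequality on $(0,2)$.

For $\hat k=|k|$, the case $s\ge\eta$ follows from $|k|\lesssim|x-y|^{1-d}$. Let $x\in S$ and $|\sigma|<\eta$. The surface $\NN\cap\{w=\sigma\}$ has measure $O(r^{d-1})$ in balls of radius $r$, and its distance to $x$ is $\gtrsim|w(x)-\sigma|$. By symmetry and \eqref{eq:kbound}, the integral of $|k(x,\cdot)|$ over this surface is bounded uniformly in $x$ and $\sigma$. The coarea formula settles the case $s<\eta$.
\end{proof}

Together with Theorem~\ref{thm:explicit}(ii), this shows
\begin{equation}\label{eq:QX}
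|Q(h)|\lesssim\norm h_X^2\qquad\forall h\in\DD .
\end{equation}
For fixed $p\in\ZZ$ we use orthonormal coordinates $\theta=(\theta',\theta_d)$ with origin $p$ and $e_d=\nu(p)$. Lemma~\ref{lem:schur} also applies to $\hat k=|\theta_d-\tilde\theta_d||\theta-\tilde\theta|^{-d}$ and $\varpi=|\theta_d|$. In particular, $\Lambda(p)$ is finite.

The second part of the next lemma is a Jensen-type inequality. It is obtained by applying the cell condition at a shifted interface.

\begin{lemma}\label{lem:flat}
Let $p\in\ZZ$ and $t_n\searrow0$.
\begin{enumerate}
\item If $f$ is bounded with compact support and $f_n(\theta)=f(\theta',\theta_d/t_n)$, then
\[
t_n^{-2}Q_p(f_n)\to\zeta(p)\int\Big(\int f\d\theta_d\Big)^2\d\theta' .
\]
\item Let $\alpha\in\R$ satisfy $2\alpha D_p+Q_p\ge0$ on $\DD_p$, and let $V\subset\R^{d-1}$ be non-empty, open and bounded. Let $f_n\in\DD_p$ vanish outside a fixed bounded subset of $V\times\R$. Assume that $|f_n|/t_n$ is bounded in $L^1$, that its weak-$\star$ accumulation points in $\MM(\R^d)$ are concentrated on $V\times\{0\}$, and that $t_n^{-1}\int f_n\to M$. Then
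\[
\liminf_{n\to\infty}t_n^{-2}\big(2\alpha D_p(f_n)+Q_p(f_n)\big)\ge\Big(\frac\alpha2+\zeta(p)\Big)\frac{M^2}{|V|}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sigma\ne0$ put $K_\sigma:=K(p,(\cdot,\sigma))$. Since $K$ is even, $K_\sigma=|\sigma|^{1-d}K_1(\cdot/\sigma)$. These functions are bounded in $L^1(\R^{d-1})$, have integral $\zeta(p)$, and satisfy $\int_{\{|\theta'|>r\}}|K_\sigma|\lesssim|\sigma|/r$. Thus convolution with $K_\sigma$ converges strongly to $\zeta(p)\,\mathrm{Id}$ on $L^2(\R^{d-1})$ as $\sigma\to0$. Now (i) follows by dominated convergence in
\[
t_n^{-2}Q_p(f_n)=\iint\big(K_{t_n(s-\tilde s)}*f(\cdot,\tilde s),f(\cdot,s)\big)_{L^2}\d s\d\tilde s .
\]

For (ii), set $\bar v:=M/|V|$, $s_n:=-t_n\bar v/2$ and
\[
\ell_n(\theta):=\chi_V(\theta')\big(\sign(\theta_d-s_n)-\sign\theta_d\big).
\]
Then $|\sign(\theta_d-s_n)+f_n-\ell_n|\le1$, so $\hat f_n:=(f_n-\ell_n)(\cdot+s_ne_d)$ belongs to $\DD_p$. Since $D_p(f)=-\int\theta_df$ on $\DD_p$, we compute
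\[
D_p(\hat f_n)=D_p(f_n)+s_n\int f_n+s_n^2|V|=D_p(f_n)-\tfrac14t_n^2\bar v^2|V|+o(t_n^2).
\]
The properties of $K_\sigma$ give, for $\theta'\in V$,
\[
\big|t_n^{-1}(K(p,\cdot)*\ell_n)(\theta)-\zeta(p)\bar v\big|\lesssim\min\Big\{1,\frac{|\theta_d|+t_n}{\dist(\theta',\partial V)}\Big\}.
\]
Consider the closed set on which $\dist(\theta',\R^{d-1}\setminus V)\le r$ or $|\theta_d|\ge r^2$. The upper limit of the mass of $|f_n|/t_n$ in this set tends to zero with $r$. Outside it, the last bound is at most $r+t_n/r$. Therefore $t_n^{-2}\int f_n\,(K(p,\cdot)*\ell_n)\to\zeta(p)\bar v^2|V|$. By (i), $t_n^{-2}Q_p(\ell_n)$ has the same limit. As $Q_p$ is translation invariant,
\[
Q_p(\hat f_n)=Q_p(f_n)-t_n^2\zeta(p)\bar v^2|V|+o(t_n^2).
\]
The claim follows from $2\alpha D_p(\hat f_n)+Q_p(\hat f_n)\ge0$.
\end{proof}

\subsection{Localization}

A \emph{cell of size $\delta<\eta$} is a set $U=\{x\in\NN\mid\pi(x)\in\Gamma,\ |w(x)|<\delta\}$ whose base $\Gamma\subset\ZZ$ is relatively open with diameter at most $\delta$. For $p\in\Gamma$ we define, in the coordinates above,
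\[
\Psi_p(x):=\big(\pi(x)',\,w(x)/\gamma(p)\big).
\]
We have $\Psi_p'(p)=I$. Hence $\Psi_p$ is a diffeomorphism near $p$, with bounds that are uniform in $p$. For small $\delta$, it maps $U$ onto a cylinder over an open set $\Gamma'\subset\R^{d-1}$. On $U$ we have $\det\Psi_p'=1+O(\delta)$, and the projection $\Gamma\to\Gamma'$ also has Jacobian $1+O(\delta)$.

\begin{lemma}[freezing the coefficients]\label{lem:freeze}
There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ and the following property. If $U$ is a cell of small size $\delta$, $p$ lies in its base and $h\in\DD$, then $f:=(h\chi_U)\circ\Psi_p^{-1}$, extended by zero, belongs to $\DD_p$ and
\[
|D(h\chi_U)-\gamma(p)D_p(f)|+|Q(h\chi_U)-Q_p(f)|\le\omega(\delta)D(h\chi_U).
\]
Moreover, $\zeta$ and $\Lambda$ are continuous on $\ZZ$.
\end{lemma}
\begin{proof}
The claim $f\in\DD_p$ and the estimate for $D$ are immediate. By Lemma~\ref{lem:schur}, omitting the Jacobians in $Q(h\chi_U)$ causes an error $O(\delta)D(h\chi_U)$. For $x,y\in U$ let $\theta:=\Psi_p(x)-\Psi_p(y)$ and $A:=\Psi_p'(x)^{-1}$. Then $x-y=A\theta+O(|\theta|^2)$, so
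\[
k(x,y)=K(x,A\theta)+O(|\theta|^{2-d}).
\]
The matrix $A$ maps $\{\theta_d=0\}$ onto $\nabla w(x)^\perp$. Thus the homogeneous function $K(x,A\,\cdot)-K(p,\cdot)$ vanishes on $\{\theta_d=0\}$. Its gradient on the unit sphere tends to zero uniformly as $\delta\to0$. Consequently,
\[
|k(x,y)-K(p,\theta)|\le o(1)\,|\theta_d||\theta|^{-d}+C|\theta|^{2-d}\chi_{\{|\theta|\le C\delta\}} .
\]
The right-hand side has integral $o(1)$ over every horizontal hyperplane. Lemma~\ref{lem:schur} yields the estimate for $Q$.

Near $p_0\in\ZZ$, choose rotations $R_p$ with $R_pe_d=\nu(p)$ that depend continuously on $p$. As above, $|K(p,R_p\theta)-K(p_0,R_{p_0}\theta)|\le o(1)|\theta_d||\theta|^{-d}$ as $p\to p_0$. This gives the continuity of $\zeta$ and, by Lemma~\ref{lem:schur}, that of $\Lambda$.
\end{proof}

\begin{lemma}[splitting into cells]\label{lem:split}
Let $h_n\in\DD$ and $t_n\searrow0$ satisfy $D(h_n)\lesssim t_n^2$ and $h_n/t_n\wstar v\HH|_\ZZ$ with $v\in L^2(\ZZ)$. There is a subsequence with the following property. For arbitrarily small $\delta$, there are finitely many disjoint cells $U_i$ of size $\delta$, whose bases $\Gamma_i$ cover $\ZZ$ up to an $\HH$-null set, such that no weak-$\star$ accumulation point of $|h_n|/t_n$ charges any $\partial U_i$ and
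\[
\limsup_{n\to\infty}\Big|t_n^{-2}\Big(Q(h_n)-\sum_iQ(h_n\chi_{U_i})\Big)-\int_\ZZ\int_\ZZ k(x,y)v(x)v(y)\Big|\lesssim\delta\norm v_{L^2(\ZZ)}^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ascent}, a subsequence of $|h_n|/t_n+|w||h_n|/t_n^2$ converges weak-$\star$ to a measure $e\in\MM(\Omega)$. Choose $\delta$ with $e(\NN\cap\{|w|=\delta\})=0$. Cover $\ZZ$ by finitely many small geodesic balls whose boundaries are null for the image of $e|_\NN$ under $\pi$. Removing from each ball the closures of its predecessors gives bases $\Gamma_i$ with $e(\partial U_i)=0$. In particular, $h_n\chi_{U_i}/t_n\wstar v\HH|_{\Gamma_i}$.

Almost everywhere on $S\setminus\bigcup_iU_i$ we have $|w|\ge\delta$, so $h_n$ has $L^1$-norm $O(t_n^2)$ there. Since $\sup_x\int|k(x,y)||h_n(y)|\d y\lesssim\norm{h_n}_{L^1}^{1/d}\to0$, this part of $h_n$ contributes $o(t_n^2)$ to $Q(h_n)$.

Next, let $i\ne j$. With a continuous cutoff, split $k$ into a part supported in $\{|x-y|\le r\}$ and a continuous part. On $U_i\times U_j$, the first part only involves points in the closed $r$-neighborhood $T_r$ of $\partial U_i$. By Lemma~\ref{lem:schur}, its contribution to $t_n^{-2}Q(h_n)$ is asymptotically bounded by $Ce(T_r)$, which tends to zero with $r$. In the continuous part we can pass to the weak-$\star$ limit. Since $|k|\lesssim|x-y|^{2-d}$ on $\ZZ\times\ZZ$, letting $r\to0$ gives
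\[
t_n^{-2}\int_{U_i}\int_{U_j}k(x,y)h_n(x)h_n(y)\to\int_{\Gamma_i}\int_{\Gamma_j}k(x,y)v(x)v(y).
\]
The same bound on $k$ shows $\sum_i\int_{\Gamma_i}\int_{\Gamma_i}|k(x,y)v(x)v(y)|\lesssim\delta\norm v_{L^2(\ZZ)}^2$.
\end{proof}

We can now verify that $q$ is the second variation along deformations of $\ZZ$. Under the cell condition, it is also a lower bound along arbitrary sequences.

\begin{lemma}\label{lem:limit}\leavevmode
\begin{enumerate}
\item For $v\in C(\ZZ)$ let $u_t:=\sign\big(w+\frac t2(\gamma v)\circ\pi\big)$ on $\NN$ and $u_t:=\bar u$ elsewhere. Put $h_t:=u_t-\bar u$. As $t\searrow0$, we have $h_t/t\wstar v\HH|_\ZZ$ and
\[
2t^{-2}D(h_t)\to G''(v\HH|_\ZZ),\qquad\Phi(u_t)=\Phi(\bar u)+\tfrac12t^2q(v)+o(t^2).
\]
\item Let $\varepsilon\in[0,1)$ and $\Lambda\ge\varepsilon\gamma$ on $\ZZ$. Then all sequences as in Lemma~\ref{lem:split} satisfy
\[
\liminf_{n\to\infty}t_n^{-2}\big(2(1-\varepsilon)D(h_n)+Q(h_n)\big)\ge q(v)-\varepsilon G''(v\HH|_\ZZ).
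\]
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we use the cells of Lemma~\ref{lem:split}, points $p_i\in\Gamma_i$, and the functions $f_{n,i}:=(h_n\chi_{U_i})\circ\Psi_{p_i}^{-1}$. The errors from Lemma~\ref{lem:freeze} add up to $O(\omega(\delta)t_n^2)$.

(i) The first two limits follow from the coarea formula. Let $t_n\searrow0$ be arbitrary and $h_n:=h_{t_n}$. For large $n$, $f_{n,i}$ has the form required in Lemma~\ref{lem:flat}(i), where $\int f\d\theta_d$ is the function $\gamma v/\gamma(p_i)$ transported to $\Gamma_i'$. Hence
\[
t_n^{-2}Q_{p_i}(f_{n,i})\to\zeta(p_i)(1+O(\delta))\int_{\Gamma_i}v^2\d\HH .
\]
We sum over $i$, apply Lemma~\ref{lem:split} and let $\delta\to0$. This shows $t_n^{-2}(2D(h_n)+Q(h_n))\to q(v)$ along a subsequence. Since $(t_n)$ was arbitrary, the expansion follows.

(ii) We first pass to a subsequence that realizes the lower limit. With $\alpha_i:=(1-\varepsilon)\gamma(p_i)$, we have $2\alpha_iD_{p_i}+Q_{p_i}\ge0$ on $\DD_{p_i}$. The accumulation points of $|f_{n,i}|/t_n$ are concentrated on $\Gamma_i'\times\{0\}$, because $D(h_n)\lesssim t_n^2$ and $\partial U_i$ is not charged. Moreover,
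\[
t_n^{-1}\int f_{n,i}\to M_i:=\int_{\Gamma_i}v\det\Psi_{p_i}'\d\HH .
\]
We use $D(h_n)\ge\sum_iD(h_n\chi_{U_i})$ and Lemmas~\ref{lem:flat}(ii), \ref{lem:freeze} and~\ref{lem:split}. They bound the lower limit from below by
\[
\sum_i\Big(\frac{\alpha_i}2+\zeta(p_i)\Big)\frac{M_i^2}{|\Gamma_i'|}+\int_\ZZ\int_\ZZ k(x,y)v(x)v(y)-O(\delta+\omega(\delta)).
\]
Let $v_\delta$ be equal to the mean value of $v$ on each $\Gamma_i$. Then $M_i^2/|\Gamma_i'|=\int_{\Gamma_i}v_\delta^2+O(\delta)\int_{\Gamma_i}v^2$, and $v_\delta\to v$ in $L^2(\ZZ)$ as $\delta\to0$. Since $\gamma$ and $\zeta$ are continuous, the claim follows.
\end{proof}

\subsection{No-gap conditions at the critical order}

\begin{theorem}[no-gap conditions with a cell condition]\label{thm:crit}
Let $g$ be the indicator function of $[-1,1]$, and let Assumption~\ref{asm:crit} hold. If $\bar u$ is a local minimizer, then $q\ge0$ on $L^2(\ZZ)$ and $\Lambda\ge0$ on $\ZZ$. Moreover, the following are equivalent.
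\begin{enumerate}
\item $q(v)>0$ for all $v\in L^2(\ZZ)\setminus\{0\}$, and $\Lambda(p)>0$ for all $p\in\ZZ$.
\item $\Phi$ grows like $D$.
\item $\Phi$ grows like $\norm\cdot_X^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\Phi(\bar u+h)-\Phi(\bar u)\ge cD(h)$ holds locally with some $c\ge0$. Lemma~\ref{lem:limit}(i) and density give $q(v)\ge\frac c2\int_\ZZ\gamma v^2\d\HH$ on $L^2(\ZZ)$. For $p\in\ZZ$ and $f\in\DD_p$, define $h_r:=f(\Psi_p(\cdot)/r)$ near $p$ and $h_r:=0$ elsewhere. For small $r$, this function belongs to $\DD$ and is supported in a cell of size $O(r)$. Lemma~\ref{lem:freeze} and scaling yield
\begin{equation}\label{eq:droplet}
\Phi(\bar u+h_r)-\Phi(\bar u)=r^{d+1}\big(\gamma(p)D_p(f)+\tfrac12Q_p(f)+o(1)\big)
\end{equation}
and $D(h_r)=r^{d+1}(\gamma(p)D_p(f)+o(1))$. Thus $\Lambda\ge c\gamma$. This proves the necessary conditions and (ii)$\Rightarrow$(i).

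Assume (i). By continuity, $\Lambda\ge\varepsilon\gamma$ for some $\varepsilon\in(0,1)$. If (ii) fails, we choose $h_n$ and $t_n=\sqrt{2D(h_n)}$ as in the proof of Theorem~\ref{thm:nogap}. Along a subsequence, $h_n/t_n\wstar\mu$ with $G''(\mu)\le1$. Hence $\mu=v\HH|_\ZZ$ with $v\in L^2(\ZZ)$, and Lemma~\ref{lem:limit}(ii) gives
\[
0\ge\liminf_{n\to\infty}t_n^{-2}\big(2D(h_n)+Q(h_n)\big)\ge q(v)+\varepsilon\big(1-G''(\mu)\big).
\]
The right-hand side equals $\varepsilon$ if $v=0$, and it is at least $q(v)>0$ otherwise. This contradiction proves (ii).

By \eqref{eq:ascent}, (ii) implies (iii). By \eqref{eq:QX}, we have $\Phi(\bar u+h)-\Phi(\bar u)\ge\frac12D(h)-C\norm h_X^2$ for small $h$. Adding a large multiple of the inequality in (iii) gives (ii).
\end{proof}

Testing the cell problem with the thin layers of Lemma~\ref{lem:flat}(i) shows $\Lambda\le\gamma+2\zeta$. The cell condition therefore contains the positivity of the pointwise coefficient in $q$. We will see in Section~\ref{sec:example} that it does not follow even from the coercivity of $q$.

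\section{Applications}\label{sec:app}

\subsection{Semilinear problems in arbitrary dimension}

Let $F(u):=\int_\Omega L(\cdot,y_u)\d\lambda$, where $y_u\in H_0^1(\Omega)\cap L^\infty(\lambda)$ solves $-\Delta y+f(\cdot,y)=u$. We assume that $L$ and $f$ are Carath\'eodory functions of class $C^2$ in $y$ with $f_y\ge0$. On bounded sets of $y$, these functions and their first two $y$-derivatives are assumed to be bounded, and continuous in $y$ uniformly in $x$.

Let $\bar y:=y_{\bar u}$. For $\mu\in H^{-1}(\Omega)$, let $z_\mu\in H_0^1(\Omega)$ solve $-\Delta z+f_y(\cdot,\bar y)z=\mu$. The adjoint state is $\varphi:=z_{L_y(\cdot,\bar y)}$, and we put
\[
Q(\mu):=\int_\Omega\big(L_{yy}(\cdot,\bar y)-\varphi f_{yy}(\cdot,\bar y)\big)z_\mu^2\d\lambda .
\]
In \cite[Section~5]{WW22}, the restriction $d\le3$ is used to extend $Q$ to $\MM(\Omega)$. No such extension is needed here.

\begin{corollary}
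Let $d\ge2$. Suppose that Assumption~\ref{asm:standing} holds with $w=-\varphi$ and that $w$ is regular up to the boundary. Then the conclusions of Theorem~\ref{thm:nogap} and Corollary~\ref{cor:Hs} hold.
\end{corollary}
\begin{proof}
The form $Q$ is bounded on $H^{-1}(\Omega)$, so we only have to check \eqref{eq:taylor}. For $h\in\DD$ let $e:=y_{\bar u+h}-\bar y$. Monotonicity, Theorem~\ref{thm:sobolev} and \eqref{eq:ascent} give $\norm e_{L^2}^2\lesssim\norm h_{H^{-1}}^2\lesssim D(h)$. Stampacchia's estimate gives $\norm e_{L^\infty}\to0$ as $\norm h_{L^1}\to0$. Testing the equation for $e$ with $\varphi$ and expanding $L$ and $f$, we find
\[
F(\bar u+h)-F(\bar u)-\int_\Omega\varphi h\d\lambda=\frac12\int_\Omega\big(L_{yy}(\cdot,\bar y)-\varphi f_{yy}(\cdot,\bar y)\big)e^2\d\lambda+o(\norm e_{L^2}^2).
\]
Since $\norm{e-z_h}_{L^2}\lesssim\norm e_{L^\infty}\norm e_{L^2}$, we may replace $e$ by $z_h$ in the integral.
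\end{proof}

For the bang-off-bang integrand and the relaxed $L^0$-integrand of \cite[Section~5]{WW22}, all $b_i$ are nonzero. In these cases, regularity up to the boundary is not an additional assumption.

\subsection{A counterexample with boundary control}\label{sec:example}

Let $d=2$ and let $g$ be the indicator function of $[-1,1]$. We choose a large disc $\Omega$ and $w\in C^\infty(\bar\Omega)$ with $w(x)=x_2$ on $B_2(0)\Subset\Omega$. We require that the zero set of $w$ consists of $\partial\Omega$ and a smooth closed curve $\ZZ\subset\Omega$, and that $\nabla w\ne0$ on both. With $\bar u:=\sign w$, Assumption~\ref{asm:standing} holds and $w$ is regular up to the boundary. Fix $\psi\in C_c^\infty(B_2(0);[0,1])$ with $\psi(0)=1$.

We regard $\Omega$ as a part of the boundary of the half-space $\R^3_+$. The state $y_u\in L^6(\R_+^3)$ with $\nabla y_u\in L^2(\R_+^3)$ solves
\[
-\Delta y_u=0\quad\text{in }\R^3_+,\qquad\partial_ny_u=\psi u\quad\text{on }\partial\R^3_+ .
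\]
For $\kappa\ge0$ and $y_d:=y_{\bar u}$, we consider \eqref{eq:P} with
\[
F(u):=\kappa\int_{\R^3_+}\partial_1(y_u-y_d)\,\partial_2(y_u-y_d)\d x-\int_\Omega wu\d\lambda .
\]

\begin{theorem}[failure at the exponent $1/2$]\label{thm:example}
For every $\kappa\ge0$, the expansion \eqref{eq:taylor} holds without remainder, and the following is true.
\begin{enumerate}
\item The Hessian $Q$ is bounded with respect to the norm of $H^{-1/2}(\Omega)$. Its kernel defines a bounded quadratic form on $X$ that vanishes on $\dom G''$. In particular,
\[
Q(\mu)+G''(\mu)=G''(\mu)\ge\norm\mu_X^2\qquad\forall\mu\in X .
\]
\item Along the deformations $u_t$ of the switching curve from Lemma~\ref{lem:limit}(i),
\[
\Phi(u_t)=\Phi(\bar u)+\frac{t^2}4\int_\ZZ|\nabla w|v^2\d\mathcal H^1+o(t^2).
\]
\end{enumerate}
Nevertheless, there is $\kappa_\star\in(0,\infty)$ such that $\Phi$ grows like $\norm\cdot_X^2$ exactly for $\kappa<\kappa_\star$, and $\bar u$ is not a local minimizer for $\kappa>\kappa_\star$.
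\end{theorem}
\begin{proof}
We use the unitary Fourier transform in $(x_1,x_2)$. Then $\hat y_h(\xi,x_3)=|\xi|^{-1}e^{-|\xi|x_3}\widehat{\psi h}(\xi)$, and therefore
\[
Q(h)=2\kappa\int_{\R^3_+}\partial_1y_h\,\partial_2y_h\d x=\kappa\int_{\R^2}\frac{\xi_1\xi_2}{|\xi|^3}|\widehat{\psi h}(\xi)|^2\d\xi .
\]
The multiplier is bounded by the locally integrable function $|\xi|^{-1}$, and $|\widehat{\psi h}(\xi)|\lesssim\norm h_{H^{-1/2}(\Omega)}$ for $|\xi|\le1$. This proves the bound in $H^{-1/2}(\Omega)$.

The multiplier $|\xi|^{-1}$ has the kernel $(2\pi|\theta|)^{-1}$, and $\xi_1\xi_2|\xi|^{-3}=-\xi_1\partial_{\xi_2}|\xi|^{-1}$. Hence $Q$ has the kernel
\[
k(x,y)=-\kappa\psi(x)\psi(y)K_0(x-y),\qquad K_0(\theta):=\frac{\theta_1\theta_2}{2\pi|\theta|^3},\qquad K_0(0):=0 .
\]
Since $\nabla w=e_2$ on the support of $\psi$, Assumption~\ref{asm:crit} holds with $K(x,\theta)=-\kappa\psi(x)^2K_0(\theta)$. We have $k=0$ on $\ZZ\times\ZZ$. We also have $\zeta=0$, because $K_0$ is odd in $\theta_1$. Thus $q(v)=\frac12\int_\ZZ\gamma v^2\d\mathcal H^1$, and Lemma~\ref{lem:limit}(i) gives (ii).

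To complete (i), let $\mu=v_1\lambda+v_2\mathcal H^1|_\ZZ\in X$. By \eqref{eq:Gpp}, \eqref{eq:ascent} and Theorem~\ref{thm:explicit}(ii), there are functions $\mu_n\wstar v_2\mathcal H^1|_\ZZ$ with $\norm{\mu_n}_{L^{2,1}(|w|\lambda)}\lesssim\norm\mu_X$. Every weak-$\star$ accumulation point of $|v_1|+|\mu_n|$ dominates $|\mu|$, and $|k|$ is lower semicontinuous. Lemma~\ref{lem:schur} now yields $\iint|k|\d|\mu|\d|\mu|\lesssim\norm\mu_X^2$. So $Q(\mu):=\iint k\d\mu\d\mu$ is bounded on $X$, and it vanishes for measures concentrated on $\ZZ$.

It remains to evaluate the cell condition. At $p=0$ we have $\nu=e_2$, and we define
\[
\frac1{\kappa_\star}:=\sup_{f\in\DD_0\setminus\{0\}}\frac{\iint K_0(\theta-\tilde\theta)f(\theta)f(\tilde\theta)\d\theta\d\tilde\theta}{2\int|\theta_2||f(\theta)|\d\theta}.
\]
The supremum is finite by Lemma~\ref{lem:schur}. To see that it is positive, take $f=-2\chi_A$, where $A$ consists of the two discs of radius $1/4$ around $(1,1)$ and $(2,2)$. The interaction of each disc with itself vanishes by reflection symmetry. The interaction between the discs is positive, since both components of $\theta-\tilde\theta$ then have the same sign.

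We obtain $\Lambda(p)=1-\kappa\psi(p)^2/\kappa_\star$ on $\ZZ\cap B_2(0)$ and $\Lambda=\gamma>0$ on the rest of $\ZZ$. Since $\psi\le1=\psi(0)$, Theorem~\ref{thm:crit} gives the last assertion.
\end{proof}

By \eqref{eq:droplet}, the better controls for $\kappa>\kappa_\star$ differ from $\bar u$ only in an arbitrarily small disc around the origin. The functional $G$, the derivative $F'(\bar u)$ and the restriction of $F''(\bar u)$ to $\dom G''$ do not depend on $\kappa$. Hence no criterion that uses only these objects can decide local optimality in this class. In particular, Corollary~\ref{cor:Hs} is false for $s_0=1/2$, and weak-$\star$ continuity cannot be omitted from Theorem~\ref{thm:nogap}.

\section{Conclusions and outlook}

For integrands with compact domain, the space anticipated in \cite{WW22} exists, and it gives the best possible quadratic growth. For switching functions that are regular up to the boundary, the no-gap theorem extends to Hessians bounded on $H^{-s}$ for every $s>1/2$, but not for $s=1/2$. At this order, concentrated variations compete with deformations of the switching surface.

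Our replacement at the critical order is limited to box constraints, smooth compact switching surfaces and kernels satisfying \eqref{eq:tangential}. We have not treated general integrands at this order, and we do not know the value of $\kappa_\star$. It would also be interesting to find an explicit description of the kernels for which $\Lambda=\gamma+2\zeta$, since the cell condition then reduces to a sign condition on the second variation.

\end{document}
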